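# The Square-Root Law of Data Poisoning: Sharp Scaling Exponents for Optimal Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Halder, Dey and Pehlevan showed that the clean loss of a truncated ridge estimator degrades as a fractional power of the poison rate $\varepsilon$, with an exponent that depends on the order of the high-dimensional and small-poison limits. We determine how severe such a law can be when the learner is optimal. Let $\kappa$ be the clean cross-entropy gained per e-fold of data. In the proportional limit of any learning problem, and at almost every data budget, we prove that the degradation at matched budget is at most $\sqrt{(\kappa+o(1))\,\varepsilon\log(1/\varepsilon)}$. Our central result is a lower bound with the same constant. For every bounded, continuous learning curve we construct a model with that curve in which every learner suffers this much. The construction uses neither heavy tails nor truncation. The exponent returns from $1/2$ to $1$ if the ample-data limit is taken first, or if the budget is hidden from the attacker. For classification error the sharp exponent is $1/3$.

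## 1 Introduction

A clean scaling law says how the loss of a model falls with the number $D$ of training documents. A poisoning scaling law says how much of that progress is lost when a fraction $\varepsilon$ of the documents is corrupted. Halder, Dey and Pehlevan (2026) measured the second quantity by comparing poisoned and clean language models at the same budget. They found $\Delta\approx C\varepsilon^a$ with non-integer $a$.

To explain this, they solved a regression model with covariate tail index $q_\star>1$. With optimally tuned truncation,

$$a=\frac{q_\star}{q_\star+2}\ \text{ at fixed aspect ratio }\phi,\qquad a=2-\frac2{q_\star}\ \text{ if }\phi\to0\text{ first}.$$

These exponents describe one estimator. In their model the rescaled teacher coordinates lie in $(0,1)$, and poison reaches a fraction at most $\varepsilon/\phi$ of the coordinates. Clipping the rescaled, untruncated least-squares estimate to $[0,1]$ therefore gives $\Delta=O(\varepsilon/\phi)$. This leaves two questions. Can an exponent below one be forced on every learner? If so, how small can it be?

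We answer both in terms of the clean learning curve. Let $r(t)$ be the optimal clean excess loss at budget $D=tN$, where the problem size $N$ tends to infinity, so that $t$ corresponds to $1/\phi$. If $\kappa=-t\,r'(t)>0$, the largest degradation compatible with $r$ is

$$\Delta\sim\sqrt{\kappa\,\varepsilon\log(1/\varepsilon)}\qquad(\varepsilon\to0).\tag{1}$$

**Technical contributions:**

1. **Square-root barrier.** We bound the optimal poisoned risk of an arbitrary learning problem by its clean learning curve (Result 1). The bound involves no dimension, vocabulary size or model structure. It yields the upper half of (1) (Result 2).

2. **A solvable model that attains the barrier.** For any prescribed bounded continuous curve, we build a mixture of linear skills in which no learner improves on (1) (Result 3). Every exponent $q_\star/(q_\star+2)$ can also be forced at a chosen budget. For $q_\star<2$ this is possible only on a null set of budgets.

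3. **Non-commuting limits for optimal learners.** The worst-case exponent is $1$ in the ample-data limit. It is also $1$ when the budget is hidden from the attacker, and there too we find the exact constant (Result 4).

4. **Accuracy can be more fragile than perplexity.** For bounded losses the barrier is $(\varepsilon\log(1/\varepsilon))^{1/3}$, and binary classification attains it (Result 5).

## 2 Related Work

**Scaling laws and poisoning.** The question, the matched-budget observable and the role of the order of limits come from Halder et al. (2026). Other solvable poisoning models, such as Flynn et al. (2026), also analyze specified learners. Our model follows Hutter (2021) and Michaud et al. (2023), who build smooth learning curves from many discrete skills. The latter use sparse parities as skills. We use dense linear functions, whose sample thresholds are sharp.

**Optimal learning under contamination.** We work in the model of Huber (1964). Chen, Gao and Ren (2016) characterize its minimax rates up to constant factors for total variation loss. In the proportional limit the clean risk is of order one, so a constant factor hides the difference studied here. Blanc (2026) finds exact optimal errors for several noise models. Those errors are linear in the noise rate and are approached as the sample grows relative to the dimension. Chornomaz et al. (2025) obtain a square-root rate for an attacker who targets a known test point, whereas our loss is averaged over clean data.

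The closest general upper bound is due to Ben-David et al. (2023). They make any distribution learner robust to additive contamination by running it on all large subsets and selecting among the outputs; see also Hopkins et al. (2022). Our coarse inequality (2) is a Bayesian counterpart of that idea. The sharp constant needs a different argument.

**Information and learning curves.** Cumulative Bayes log-loss is a mutual information (Haussler and Opper, 1997; Yang and Barron, 1999). Differentiating a conditional entropy in a noise parameter is the method behind the area theorems of coding theory (Méasson et al., 2009). We use both ideas. Our Lemma 2 is classical and is proved only for completeness. It combines random linear coding (Elias, 1955), the strong converse (Wolfowitz, 1957) and leftover hashing (Impagliazzo, Levin and Luby, 1989).

## 3 The square-root barrier

A *learning problem* is a family $\mathfrak F$ of distributions on a finite set $\mathcal Z$ of documents. The clean distribution is some $P\in\mathfrak F$. The poison distribution $Q$ is arbitrary and may depend on $P$, $\varepsilon$ and $D$. The learner knows $\mathfrak F$ and $\varepsilon$, sees $D$ independent documents from $(1-\varepsilon)P+\varepsilon Q$, and outputs a distribution $\hat p$. The optimal excess cross-entropy on clean data is

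$$R(D,\varepsilon):=\inf_{\hat p}\ \sup_{P\in\mathfrak F,\;Q}\ \mathbb E\,\mathrm{KL}(P\,\|\,\hat p).$$

It is nonincreasing in $D$ and at most $\log|\mathcal Z|$. It is nondecreasing in $\varepsilon$, because the attacker can mix $P$ into $Q$. Logarithms are natural, and $h$ is the binary entropy.

A *scaling family* is a sequence of learning problems, indexed by $N$, such that $\log|\mathcal Z_N|\le e^{o(N)}$ and the clean learning curve

$$r(t):=\lim_{N\to\infty}R_N(\lfloor tN\rfloor,0)$$

exists and is finite for all $t>0$. The first condition only excludes exponentially long documents. The degradation at matched budget is

$$\Delta(t,\varepsilon):=\limsup_{N\to\infty}R_N(\lfloor tN\rfloor,\varepsilon)-r(t).$$

The corresponding relative increase in perplexity is $e^\Delta-1\approx\Delta$. All our lower bounds also hold with $\liminf$. By the *exponent* we mean the limit of $\log\Delta/\log\varepsilon$ as $\varepsilon\to0$.

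**Result 1 (Finite-sample bounds).** *For every learning problem, $0<\varepsilon\le1/2$ and integers $1\le K<D$,*

$$R(D,\varepsilon)\le\mathbb E\,R\big(\mathrm{Bin}(D-K,1-\varepsilon),0\big)+\frac{D\,h(\varepsilon)}{K(1-\varepsilon)}.\tag{2}$$

*Moreover, with $G:=R(D-K-1,\varepsilon)-R(D,0)+h(\varepsilon)$,*

$$(1-\varepsilon)R(D,\varepsilon)\le\frac1K\sum_{j=D-K}^{D-1}R(j,0)+\frac{D\varepsilon}{K}\Big[\log\Big(3+\frac{2G}{\varepsilon}\Big)+2G+2\Big]+h(\varepsilon).\tag{3}$$

Inequality (2) controls the quantity $G$ in (3). Together they give a bound that depends only on the shape of $r$ just before the budget $t$. Write

$$\omega(\delta):=r\big((1-\delta)t\big)-r(t),\qquad \Lambda_{\kappa,\beta}(\varepsilon):=\kappa\Big(\frac{\varepsilon\log(1/\varepsilon)}{\kappa\beta}\Big)^{\beta/(\beta+1)}.$$

**Result 2 (Square-root barrier).** *Consider any scaling family and any $t>0$. If $\omega(\delta)\le(\kappa+o(1))\delta^\beta$ as $\delta\downarrow0$, with $\kappa,\beta>0$, then*

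$$\Delta(t,\varepsilon)\le(1+o(1))\,\Lambda_{\kappa,\beta}(\varepsilon)\qquad(\varepsilon\downarrow0).$$

*In particular, wherever $r$ is differentiable, and hence for almost every $t$,*

$$\Delta(t,\varepsilon)\le\sqrt{\big(-t\,r'(t)+o(1)\big)\,\varepsilon\log(1/\varepsilon)}.$$

Both proofs are in Appendix A. The intuition is an estimate of area. The poisoned learning curve is nonincreasing. If it lies $\Delta$ above the clean curve at $t$, the two curves enclose a triangle of height $\Delta$ and relative width $\Delta/\kappa$. Each poisoned document adds at most about $\log(\Delta/\varepsilon)$ nats to this area. The inequality $\Delta^2/(2\kappa)\lesssim\varepsilon\log(\Delta/\varepsilon)$ then leads to (1).

## 4 A solvable model that attains the barrier

### 4.1 The linear skills model

Let $r:(0,\infty)\to[0,\infty)$ be any bounded, continuous, nonincreasing function. Fix a prime $V$ with $\log V\ge\sup r$. There are $M=\lfloor\sqrt N\rfloor$ skills. Skill $k\in\{1,\dots,M\}$ has threshold and dimension

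$$\tau_k:=\min\Big\{M,\ \inf\{t>0:r(t)\le\tfrac kM\log V\}\Big\},\qquad d_k:=\lceil\tau_kN/M\rceil,$$

and an unknown teacher $u_k\in\mathbb F_V^{d_k}$. A clean document is $(k,x,\langle u_k,x\rangle)$, with $k$ uniform and $x$ uniform in $\mathbb F_V^{d_k}$.

The set $\mathcal Z_N$ consists of all triples $(k,x,y)$ and one blank document, so $\log|\mathcal Z_N|=O(N)$. For $0<t<M$ we have $\tau_k>t$ exactly when $r(t)>\frac kM\log V$. Hence

$$\frac{\log V}{M}\,\#\{k:\tau_k>t\}\longrightarrow r(t).\tag{4}$$

### 4.2 The map to channel coding

The labels of skill $k$ form a random linear encoding of $u_k$. Suppose the attacker supplies $\nu$ wrongly labeled documents of this skill per clean one, with the wrong label chosen uniformly. The labels then pass through a symmetric channel with error rate $\eta=\nu/(1+\nu)$ and capacity

$$C(\eta)=\log V-h(\eta)-\eta\log(V-1).$$

The information received per clean document is $(1+\nu)C(\eta)=(1-\sigma(\nu))\log V$, where

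$$\sigma(\nu):=\frac{(1+\nu)\log(1+\nu)-\nu\log\nu-\nu\log\frac V{V-1}}{\log V}.$$

The function $\sigma$ increases continuously from $0$ to $1$ on $[0,V-1]$. Near zero,

$$\sigma(\nu)\sim\frac{\nu\log(1/\nu)}{\log V},\qquad\sigma^{-1}(s)\sim\frac{s\log V}{\log(1/s)}.\tag{5}$$

Until the total information reaches $d_k\log V$, the label of a fresh input is asymptotically unpredictable. The attack therefore postpones skill $k$ from budget $\tau_k$ to at least $\tau_k/(1-\sigma(\nu))$.

### 4.3 The optimal attack and the non-commuting limits

**Result 3 (Matching lower bound for every learner).** *The linear skills model is a scaling family with clean learning curve $r$. At every $t$ where $\omega(\delta)\sim\kappa\delta^\beta$ with $\kappa,\beta>0$,*

$$\Delta(t,\varepsilon)\sim\Lambda_{\kappa,\beta}(\varepsilon)\qquad(\varepsilon\downarrow0).$$

*In particular, (1) holds at every $t$ where $r'(t)$ exists and is negative.*

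See Appendix B for the proof. The attacker poisons only the most recently learned skills, and the square root arises as follows.

- **The gain is linear.** Skills whose thresholds lie within a relative margin $\delta$ below the budget carry loss $\kappa\delta$.
- **The cost is quadratic.** A skill with margin $s$ is erased by relative poison $\sigma^{-1}(s)$. Erasing all margins up to $\delta$ costs $\varepsilon\approx\kappa\delta^2/(2\log(1/\delta))$.

Where $r(t)\propto t^{-\alpha}$, the law reads $\Delta\sim\sqrt{\alpha\,r(t)\,\varepsilon\log(1/\varepsilon)}$. Choosing $\beta=q_\star/2$ at a given budget forces the exponent $q_\star/(q_\star+2)$ on all learners. By Result 2, no scaling family has exponent below $1/2$ on a set of budgets of positive measure.

The attack needs skills near their thresholds, and it needs to know the budget. To state what happens without this knowledge, fix $0<t_0<t_1$. Draw $D$ uniformly from the integers in $[\lfloor t_0N\rfloor,\lfloor t_1N\rfloor)$ after $P$ and $Q$ have been chosen. Let $\bar R_N(\varepsilon)$ be the minimax value of the risk averaged over $D$, and put

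$$\bar\Delta(\varepsilon):=\limsup_{N\to\infty}\,[\bar R_N(\varepsilon)-\bar R_N(0)].$$

**Result 4 (Two ways back to exponent one).**

*(i) Ample data. For every scaling family and $\varepsilon<1/2$,*

$$\limsup_{t\to\infty}\Delta(t,\varepsilon)\le\frac{h(\varepsilon)}{1-\varepsilon}.$$

*In the skills model with nonconstant $r$, $\ \liminf_{t\to\infty}\Delta(t,\varepsilon)\ge\varepsilon\log V/(V-1)$ for all small $\varepsilon$.*

*(ii) Hidden budget. For every scaling family,*

$$\bar\Delta(\varepsilon)\le(1+o(1))\,\frac{t_1}{t_1-t_0}\,\varepsilon\log(1/\varepsilon).$$

*Equality holds in the skills model if $r$ is strictly decreasing on $[t_0,t_1]$.*

For $r(t)=(1+t)^{-\alpha}$, the exponent is thus $1/2$ at every finite budget and $1$ when $t\to\infty$ first. The non-commutation found by Halder et al. can therefore be a property of the learning problem itself. Their two exponents equal the extremal pair $(1/2,1)$ exactly at $q_\star=2$.

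## 5 How the law changes for accuracy

Now let the learner choose, possibly at random, a predictor $f$ from a finite set, with loss $\ell(f,z)\in[0,1]$. Write $L_P(f)=\mathbb E_{z\sim P}\,\ell(f,z)$. Define $R$, $r$ and $\Delta$ as before, with $L_P(f)-\min L_P$ in place of $\mathrm{KL}(P\|\hat p)$.

**Result 5 (Bounded losses).** *For every scaling family with a bounded loss, and every $t$ where $r$ is differentiable,*

$$\Delta(t,\varepsilon)=O\big((\varepsilon\log(1/\varepsilon))^{1/3}\big).$$

*There is a binary classification family with $r(t)=(1-t)_+/4$ in which $\Delta(t,\varepsilon)\asymp(\varepsilon\log(1/\varepsilon))^{1/3}$ for every $t\in(0,1)$.*

The proof is in Appendix C. A rule that predicts labels with advantage $\delta$ is worth order $\delta$ in accuracy, but it reveals only order $\delta^2$ nats per document. Postponing it by a relative amount $\delta$ can then cost as little as order $\delta^3/\log(1/\delta)$.

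## 6 Conclusion and limitations

The clean learning curve determines the worst poisoning law that can be forced on an optimal learner, including the leading constant for cross-entropy (Results 2 and 3). Hiding the budget restores exponent one (Result 4), while accuracy admits the smaller exponent $1/3$ (Result 5).

Our learners are computationally unbounded, so the upper bounds do not constrain gradient training. We do not claim that the exponents measured in language models arise from this mechanism. As in Halder et al., the poison does not depend on the realized clean sample. We have not determined the constant in Result 5, or whether the logarithm in Result 4(i) is necessary.

## Appendix A. Proofs for the barrier

### A.1 Reduction to Bayes risk

Give $(P,Q)$ a finitely supported prior. Conditionally on $(P,Q)$, let $Z_1,Z_2,\dots$ be documents from the poisoned mixture and $W_0,W_1,\dots$ documents from $P$, all independent. The flag $B_i\sim\mathrm{Bernoulli}(\varepsilon)$ records whether $Z_i$ came from $Q$. Write $Z^i=(Z_1,\dots,Z_i)$, and likewise $W^i$ and $B^i$.

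For data $S$ not involving $W_0$, set $P_S:=\mathbb E[P\mid S]$ and $\rho(S):=\mathbb E\,\mathrm{KL}(P\|P_S)$. Every distribution $m$ determined by $S$ satisfies

$$\mathbb E\,\mathrm{KL}(P\|m)=\rho(S)+\mathbb E\,\mathrm{KL}(P_S\|m).\tag{6}$$

So $\rho(S)$ is the Bayes risk. For further data $S'$,

$$0\le\rho(S)-\rho(S,S')=\mathbb E\,\mathrm{KL}(P_{S,S'}\|P_S)=I(W_0;S'\mid S)\le H(S').\tag{7}$$

We claim that $R(D,\varepsilon)=\sup_{\text{priors}}\rho(Z^D)$. The inequality $\ge$ is immediate. For the other we use the theorem of Fan (1953): $\min_x\sup_yF=\sup_y\min_xF$ if $x$ ranges over a compact convex set, $y$ over a convex set, and $F$ is continuous and convex in $x$ and concave in $y$.

Apply this to priors and to learners whose output probabilities are all at least $\gamma/|\mathcal Z|$. Under a given prior, the learner $(1-\gamma)P_{Z^D}+\gamma/|\mathcal Z|$ has risk at most $\rho(Z^D)-\log(1-\gamma)$. Letting $\gamma\downarrow0$ proves the claim. It therefore suffices to bound $\rho(Z^D)$ for each prior.

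### A.2 The cost of not seeing the flags

**Lemma 1.** *Let $S$ be conditionally independent of $(Z^T,B^T)$ given $(P,Q)$. For $0\le i<T$, let $m_i$ be the law of $Z_{i+1}$ given $(S,Z^i)$. Put $P_i^*:=\mathbb E[P\mid S,Z^i,B^i]$ and $\xi_i:=\mathbb E\,\mathrm{KL}(P_i^*\|m_i)$. Then*

$$\sum_{i<T}\xi_i\le\frac{T\,h(\varepsilon)}{1-\varepsilon},\qquad \rho(S,Z^i)\le\sum_j\Pr[\mathrm{Bin}(i,1-\varepsilon)=j]\,\rho(S,W^j)+\xi_i.$$

*Proof.* By the chain rule,

$$T\,h(\varepsilon)\ge I(B^T;Z^T\mid S)\ge\sum_{i<T}I(B^{i+1};Z_{i+1}\mid S,Z^i).$$

The $i$th term is the expected divergence between the law of $Z_{i+1}$ given $(S,Z^i,B^{i+1})$ and $m_i$. The event $B_{i+1}=0$ has probability $1-\varepsilon$ and is independent of $(P,Q,S,Z^i,B^i)$. On this event that law is $P_i^*$. So the term is at least $(1-\varepsilon)\xi_i$.

Next, (6) gives

$$\rho(S,Z^i)\le\mathbb E\,\mathrm{KL}(P\|m_i)=\rho(S,Z^i,B^i)+\xi_i.$$

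A learner who sees $B^i$ may discard the poison and keep $\mathrm{Bin}(i,1-\varepsilon)$ clean documents. This proves the second bound. ∎

We will also use the expected holding time

$$\sum_{i\ge0}\Pr[\mathrm{Bin}(i,1-\varepsilon)=j]=\frac1{1-\varepsilon}.\tag{8}$$

### A.3 Proof of Result 1

For (2), apply Lemma 1 with $T=D$ and no $S$, and average over $D-K\le i<D$. Then use $\rho(Z^D)\le\rho(Z^i)$, the bound $\rho(W^j)\le R(j,0)$, and monotonicity of $R(\cdot,0)$.

For (3), put $n=D-K$ and let the poison rate $\lambda$ vary in $[0,\varepsilon]$ with the prior fixed. Let $g_\lambda(i,j)$ denote $\rho(Z^i,W^j)$ at rate $\lambda$. By the chain rule,

$$J_k(\lambda):=\sum_{j<k}g_\lambda(n,j)=H(W^k\mid Z^n)-k\,\mathbb E H(P).$$

Each probability $p_\lambda(z^n,w^k)$ is a polynomial in $\lambda$ that is either identically zero or positive on $(0,1)$. So $J_k$ is continuous on $[0,1]$ and smooth on $(0,1)$.

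**Step 1: reduction to $J_K$.** Apply Lemma 1 to the last $K$ documents, with $S$ the first $n$. Summing over $i<K$ and using (8) gives

$$(1-\varepsilon)K\rho(Z^D)\le J_K(\varepsilon)+K\,h(\varepsilon).\tag{9}$$

**Step 2: the derivative of $J_k$.** Fix $k\ge1$ and $0<\lambda\le\varepsilon$. Let $(P_0,Q_0)$ be the posterior mean of $(P,Q)$ given $Z^{n-1}$, and let $(P_1,Q_1)$ be the posterior mean given $(Z^{n-1},W^k)$. The corresponding predictive laws of $Z_n$ are $\mu_j=(1-\lambda)P_j+\lambda Q_j$. By (7),

$$b:=g_\lambda(n-1,0)-g_\lambda(n-1,k)=\mathbb E\,\mathrm{KL}(P_1\|P_0).$$

Differentiate $H(W^k\mid Z^n)=-\sum p_\lambda(z^n,w^k)\log p_\lambda(w^k\mid z^n)$. The derivative of the logarithm contributes zero, because conditional probabilities sum to one. By symmetry of the $n$ documents,

$$J_k'(\lambda)=-n\,\mathbb E\sum_z(Q-P)(z)\log p_\lambda(W^k\mid Z^{n-1},Z_n=z).$$

The sum runs over $z$ with $P(z)+Q(z)>0$, where the logarithm is almost surely finite. By Bayes' rule, the conditional probability equals $p_\lambda(W^k\mid Z^{n-1})\,\mu_1(z)/\mu_0(z)$. The first factor drops out because $\sum_z(Q-P)(z)=0$. Conditioning on $(Z^{n-1},W^k)$ gives

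$$\frac{J_k'(\lambda)}n=\mathbb E\sum_zQ_1\log\frac{\mu_0}{\mu_1}+\mathbb E\sum_zP_1\log\frac{\mu_1}{\mu_0}.\tag{10}$$

The second term equals $\mathbb E\,\mathrm{KL}(P_1\|\mu_0)-\mathbb E\,\mathrm{KL}(P_1\|\mu_1)$. Since $\mu_0\ge(1-\lambda)P_0$, it is at most $b-\log(1-\lambda)\le b+1$.

For the first term, use the pointwise bound

$$\mu_0\le2(1-\lambda)P_1+2(1-\lambda)\big(\sqrt{P_0}-\sqrt{P_1}\big)^2+\lambda Q_0.$$

We have $(1-\lambda)P_1\le\mu_1$ and $\lambda Q_1\le\mu_1$. Also $\sum_z(\sqrt{P_0}-\sqrt{P_1})^2\le\mathrm{KL}(P_1\|P_0)$. Therefore

$$\sum_{z:\,Q_1(z)>0}Q_1\frac{\mu_0}{\mu_1}\le2+\frac{2(1-\lambda)}\lambda\mathrm{KL}(P_1\|P_0)+1.$$

Jensen's inequality turns (10) into

$$J_k'(\lambda)\le n\Big[\log\Big(3+\frac{2(1-\lambda)b}{\lambda}\Big)+b+1\Big].\tag{11}$$

**Step 3: the area above a level.** The drop $b$ can be large for $k=K$, so we track only the part of the curve above $R_*:=R(D,0)$. Define

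$$A(\lambda):=\max_{0\le k\le K}\,\big[J_k(\lambda)-kR_*\big].$$

This function is continuous on $[0,\varepsilon]$ and locally Lipschitz on $(0,\varepsilon]$. At interior points where it is differentiable, $A'=J_k'$ for any maximizing $k$. If $k=0$, this derivative is zero.

If $k\ge1$, comparison with $k-1$ shows that $g_\lambda(n,k-1)\ge R_*$. By (7), revealing $B_n$ lowers this risk by at most $h(\lambda)$. When $B_n=0$, the document $Z_n$ is one more clean document. When $B_n=1$, we may discard everything except $Z^{n-1}$. Hence

$$R_*\le(1-\lambda)g_\lambda(n-1,k)+\lambda g_\lambda(n-1,0)+h(\lambda)=g_\lambda(n-1,0)-(1-\lambda)b+h(\lambda).$$

Since $g_\lambda(n-1,0)\le R(n-1,\varepsilon)$ and $h(\lambda)\le h(\varepsilon)$, we obtain $(1-\lambda)b\le G$. In particular $b\le2G$. By (11), for almost every $\lambda$,

$$A'(\lambda)\le n\big[\log(3+2G/\lambda)+2G+1\big].$$

To integrate this, note that

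$$\int_0^\varepsilon\log\Big(3+\frac{2G}\lambda\Big)d\lambda\le\int_0^\varepsilon\log\frac{3\varepsilon+2G}{\lambda}\,d\lambda=\varepsilon\Big[\log\Big(3+\frac{2G}\varepsilon\Big)+1\Big].$$

At rate zero, $g_0(n,j)\le R(n+j,0)$, and $R(n+j,0)\ge R_*$ for $j<K$. So $A(0)\le\sum_{j=n}^{D-1}R(j,0)-KR_*$. It follows that

$$J_K(\varepsilon)\le KR_*+A(\varepsilon)\le\sum_{j=n}^{D-1}R(j,0)+n\varepsilon\Big[\log\Big(3+\frac{2G}\varepsilon\Big)+2G+2\Big].$$

With (9), this proves (3). ∎

### A.4 Proof of Result 2

Let $D_N/N\to t'>0$ and $K_N/D_N\to\delta\in(0,1)$, with $\varepsilon<1/2$. The binomial in (2) falls below $(1-2\varepsilon)(1-\delta)t'N$ with exponentially small probability, while $R_N\le e^{o(N)}$. Hence

$$\limsup_NR_N(D_N,\varepsilon)\le r\big((1-2\varepsilon)(1-\delta)t'\big)+\frac{h(\varepsilon)}{\delta(1-\varepsilon)}.\tag{12}$$

In (3), take $D=\lfloor tN\rfloor$ and $K=\lfloor\delta D\rfloor$, where $\varepsilon\le\delta\le1/5$. By (12) at $t'=(1-\delta)t$,

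$$\limsup_NG\le\bar G:=\omega(4\delta)+2h(\varepsilon)/\delta.$$

By bounded convergence, the average in (3) tends to $r(t)+\frac1\delta\int_0^\delta\omega(s)\,ds$. Thus

$$(1-\varepsilon)\Delta\le\frac1\delta\int_0^\delta\omega(s)\,ds+\frac\varepsilon\delta\Big[\log\Big(3+\frac{2\bar G}\varepsilon\Big)+2\bar G+2\Big]+h(\varepsilon)+\varepsilon r(t).\tag{13}$$

Choose

$$\delta=\delta_*:=\Big(\frac{\varepsilon\log(1/\varepsilon)}{\kappa\beta}\Big)^{1/(\beta+1)}.$$

Then $\bar G=O(\delta^\beta)$ and $\delta^\beta/\varepsilon=\log(1/\varepsilon)/(\kappa\beta\delta)$. The bracket in (13) is therefore at most $(1+o(1))\log(1/\varepsilon)/(\beta+1)$. The last two terms are $O(\delta^{\beta+1})$. So

$$\Delta\le(1+o(1))\Big[\frac{\kappa\delta_*^\beta}{\beta+1}+\frac{\kappa\beta\delta_*^\beta}{\beta+1}\Big]=(1+o(1))\,\Lambda_{\kappa,\beta}(\varepsilon).$$

At a point of differentiability, apply this with $\beta=1$ and any $\kappa>-t\,r'(t)$. A monotone function is differentiable almost everywhere. ∎

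### A.5 Upper bounds in Result 4

For (i), use (12) at $t'=t$. Since $r$ has a finite limit at infinity, $r((1-2\varepsilon)(1-\delta)t)-r(t)\to0$ as $t\to\infty$. Then let $\delta\uparrow1$.

For (ii), let $\varepsilon<1/4$, $D_0=\lfloor t_0N\rfloor$ and $D_1=\lfloor t_1N\rfloor$. The argument of A.1 shows that $\bar R_N(\varepsilon)$ is the supremum over priors of the average of $\rho(Z^i)$ over $D_0\le i<D_1$. Lemma 1 gives

$$\sum_{i=D_0}^{D_1-1}\rho(Z^i)\le\sum_{j<D_1}c_j\,\rho(W^j)+\frac{D_1h(\varepsilon)}{1-\varepsilon},\qquad c_j:=\sum_{i=D_0}^{D_1-1}\Pr[\mathrm{Bin}(i,1-\varepsilon)=j].$$

By (8), $c_j\le1/(1-\varepsilon)$. We split the sum over $j$ into three ranges.

- The terms $j\ge D_0$ contribute at most $(D_1-D_0)\bar R_N(0)/(1-\varepsilon)$.
- The terms $(1-2\varepsilon)D_0\le j<D_0$ contribute $O(\varepsilon N)$, since there $\rho(W^j)\le r(t_0/2)+o(1)$.
- The remaining terms have exponentially small total weight and contribute $o(1)$.

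Divide by $D_1-D_0$ and use $\bar R_N(0)\le r(t_0)+o(1)$. This gives $\bar\Delta(\varepsilon)\le\frac{t_1}{t_1-t_0}\frac{h(\varepsilon)}{1-\varepsilon}+O(\varepsilon)$. ∎

## Appendix B. Proofs for the skills model

### B.1 One skill is all or nothing

Consider $D$ independent, identically distributed observations depending on $u\in\mathbb F_V^d$. Each has a visible type whose law does not depend on $u$. An informative type $j$ has probability $p_j$. It reveals a uniform $x$ together with $\langle u,x\rangle$ passed through the symmetric channel with error rate $\eta_j$. Observations of the other types have laws that do not depend on $u$. Put

$$\mathcal I:=D\sum_jp_jC(\eta_j),\qquad\bar n:=D\sum_jp_j,\qquad\Gamma:=|\mathcal I-d\log V|.$$

**Lemma 2.** *There is a constant $c_V$, depending only on $V$, such that the following hold with $\zeta:=c_V\bar n/\Gamma^2+2e^{-\Gamma/3}$.*

*(a) If $\mathcal I>d\log V$, then for every $u$, with probability at least $1-\zeta$, the likelihood has the unique maximizer $u$.*

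*(b) If $\mathcal I<d\log V$ and $u$ is uniform, then for a fresh uniform $x$,*

$$\mathbb E\sum_y\Big(\Pr[\langle u,x\rangle=y\mid x,\text{data}]-\frac1V\Big)^2\le\zeta.$$

*Proof.* Let $\mathcal L_v$ be the likelihood of $v$ relative to the reference law in which all informative labels are uniform. Under $u$, the variable $\log\mathcal L_u$ is a sum of independent terms with total mean $\mathcal I$. Its variance is $O_V(\bar n)$, because $p\log^2(Vp)$ is bounded on $[0,1]$. By Chebyshev's inequality, $|\log\mathcal L_u-\mathcal I|\le\Gamma/3$ except with probability $c_V\bar n/\Gamma^2$.

(a) For $v\ne u$, the residual $y-\langle v,x\rangle$ is uniform, so $\mathbb E\mathcal L_v=1$. By Markov's inequality and a union bound, all such $\mathcal L_v$ are below $V^de^{\Gamma/3}$ except with probability $e^{-\Gamma/3}$. On the Chebyshev event, $\mathcal L_u\ge V^de^{2\Gamma/3}$.

(b) The data have density $\bar{\mathcal L}=V^{-d}\sum_v\mathcal L_v$ relative to the reference law. Hence $\Pr[\bar{\mathcal L}<e^{-\Gamma/3}]\le e^{-\Gamma/3}$. Outside the two exceptional events, the posterior $\pi$ satisfies

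$$\pi(u)=\frac{\mathcal L_u}{V^d\bar{\mathcal L}}\le e^{-\Gamma/3}.$$

Thus $\mathbb E\sum_v\pi(v)^2=\mathbb E\,\pi(u)\le\zeta$. Two distinct linear forms agree on $x$ with probability $1/V$. So the expected collision probability of the predicted label is at most $1/V+\zeta$, which is the claim. ∎

When there are several independent teachers, we apply (b) after revealing all the others. This can only help the learner.

### B.2 The clean curve

Fix $0<\gamma<t$ and $D=\lfloor tN\rfloor$. For every skill with $|\tau_k-t|\ge\gamma$, we have $\Gamma\ge(\gamma N/M-2)\log V$ and $\bar n\le tN/M$. So $\zeta\to0$ uniformly over these skills.

For the upper bound, the learner uses the known law of $(k,x)$. It predicts the label $\langle u_k,x\rangle$ when the data determine $u_k$, and a uniform label otherwise. Lemma 2(a) and (4) bound its risk by $r(t-\gamma)+o(1)$.

For the lower bound, take independent uniform teachers. The Bayes risk is

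$$\frac1M\sum_kH\big(\langle u_k,x\rangle\mid x,\text{data}\big).\tag{14}$$

By Lemma 2(b) and (4), this is at least $r(t+\gamma)-o(1)$. Letting $\gamma\downarrow0$ shows that the clean curve is $r$.

### B.3 Postponing skills

Let $\nu_k\in[0,V-1]$ satisfy $\frac1M\sum_k\nu_k\le\varepsilon$. Let the measure $\varepsilon Q$ put mass $(1-\varepsilon)\nu_k/M$ on skill $k$, with uniform $x$ and a uniformly chosen wrong label. Put its remaining mass on the blank document. For skill $k$,

$$\mathcal I=(1-\varepsilon)\big(1-\sigma(\nu_k)\big)\frac DM\log V,\qquad\bar n\le\frac{VD}M.$$

Fix $\gamma>0$ and suppose that

$$\tau_k\ge\max\big\{\gamma,\ (1-\sigma(\nu_k))\,t\big\}.\tag{15}$$

Then $\mathcal I\le(1-\varepsilon)d_k\log V$ and $\Gamma\ge\varepsilon\gamma(N/M)\log V$. By Lemma 2(b), every skill satisfying (15) contributes $(\log V-o(1))/M$ to (14). The error is uniform in $k$ and in bounded ranges of $t$.

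### B.4 Proof of Result 3

Only the lower bound remains. Set

$$\nu_k=\sigma^{-1}(1-\tau_k/t)\quad\text{if }(1-\delta)t\le\tau_k\le t,$$

and $\nu_k=0$ otherwise. Every skill with $\tau_k\ge(1-\delta)t$ satisfies (15) with $\gamma=(1-\delta)t$. If the attack is affordable, it therefore forces $\Delta\ge\omega(\delta)$.

By (4) and continuity of $r$, the cost $\frac1M\sum_k\nu_k$ converges to $\frac1{\log V}\int_0^\delta\sigma^{-1}(s)\,d\omega(s)$. By (5) and integration by parts, as $\delta\downarrow0$ this is at most

$$\frac{1+o(1)}{\log(1/\delta)}\Big[\delta\,\omega(\delta)-\int_0^\delta\omega(s)\,ds\Big]=(1+o(1))\,\frac{\kappa\beta\,\delta^{\beta+1}}{(\beta+1)\log(1/\delta)}.$$

Take $\delta=c\,\delta_*$ with fixed $c\in(0,1)$. Then $(\beta+1)\log(1/\delta)\sim\log(1/\varepsilon)$, so the limiting cost is at most $(c^{\beta+1}+o(1))\varepsilon$. The attack is affordable for all small $\varepsilon$ and then all large $N$. Hence

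$$\Delta\ge\omega(c\,\delta_*)=(c^\beta+o(1))\,\Lambda_{\kappa,\beta}(\varepsilon).$$

Letting $c\uparrow1$ completes the proof. ∎

### B.5 Lower bounds in Result 4

Choose $0<b_0<b_1$ with $r(b_0)>r(b_1)$. Call a skill *selected* if $\tau_k\in(b_0,b_1]$. The fraction of selected skills tends to $w:=(r(b_0)-r(b_1))/\log V>0$.

For (i), take $\varepsilon<w$ and give $\nu_k=V-1$ to $\lfloor\varepsilon M/(V-1)\rfloor$ selected skills. Since $\sigma(V-1)=1$, these skills satisfy (15) at every $t$. For $t>b_1$ they add $\varepsilon\log V/(V-1)$ to the clean risk.

For (ii), take $t_0<b_0<b_1<t_1$ and fix $c\in(0,1)$. Give every selected skill $\nu=c\varepsilon/w$. This attack is affordable for large $N$ and does not depend on $D$.

By (15), each selected skill remains unlearned on the additional interval $[\tau_k,\tau_k+b_0\sigma(\nu)]$. For small $\varepsilon$ this interval lies in $[t_0,t_1]$. The clean value $\bar R_N(0)$ is asymptotically at most the average of $r$ over $[t_0,t_1]$. By (5),

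$$\bar\Delta(\varepsilon)\ge\frac{w\log V\cdot b_0\,\sigma(\nu)}{t_1-t_0}=(1+o(1))\,\frac{c\,b_0}{t_1-t_0}\,\varepsilon\log(1/\varepsilon).$$

Let $c\uparrow1$ and $b_0\uparrow t_1$. ∎

## Appendix C. Proof of Result 5

**Upper bound.** Randomized learners form a compact convex set, so we may again fix a prior. In the notation of Lemma 1, let $f$ minimize $L_{m_i}$ and let $f^*$ minimize $L_{P_i^*}$. The predictor $f$ does not use the flags. By Pinsker's inequality,

$$\mathbb E[L_P(f)-L_P(f^*)]=\mathbb E[L_{P_i^*}(f)-L_{P_i^*}(f^*)]\le2\,\mathbb E\,\mathrm{TV}(P_i^*,m_i)\le\sqrt{2\xi_i}.$$

The predictor $f^*$ is Bayes optimal given the flags, so its excess risk is at most $\mathbb E\,R(\mathrm{Bin}(i,1-\varepsilon),0)$. Average over $D-K\le i<D$, use concavity of the square root, and pass to the limit as in (12). This gives

$$\Delta\le\omega(\delta+2\varepsilon)+\sqrt{\frac{2h(\varepsilon)}{\delta(1-\varepsilon)}}.$$

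The choice $\delta=h(\varepsilon)^{1/3}$ proves the bound.

**The family.** Take $V=2$ and $M=\lfloor\log N\rfloor$. A clean distribution is specified by two teachers $u,u'$ and an index $(s,\delta)\in(M^{-1}\mathbb Z)^2$ with $0<2\delta<s<1$. Each context displays the index, a type and a uniform $x$ of the appropriate dimension.

| Type | Probability | Label |
|---|---|---|
| 1 | $(1-s)/2$ | $\langle u,x\rangle$ |
| 2 | $1/4$ | $\langle u',x\rangle$, flipped with probability $1/2-\delta$ |
| 3 | $\delta^2$ | $\langle u',x\rangle$ |
| blank | the remainder | $0$ |

The information per document about $u'$ is $\iota:=\delta^2\log2+C(1/2-\delta)/4$. Since $C(1/2-\delta)\le4\delta^2$, we have $\delta^2\log2\le\iota\le2\delta^2$.

Give $u$ dimension $\lceil s(1-s)N/2\rceil$ and $u'$ dimension $\lceil(s-2\delta)\iota N/\log2\rceil$. Their thresholds are then $s$ and $s-2\delta$. If a threshold differs from $t$ by at least $\gamma$, then $\Gamma=\Omega(\gamma N/M^2)$ and $\bar n\le tN$. So Lemma 2 applies with $\zeta\to0$, uniformly in the index.

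**The clean curve.** Put $r(t)=(1-t)_+/4$. Guessing at random on type 1 costs excess error $r(s)$. Guessing on types 2 and 3 costs $\delta/4+\delta^2/2\in[\delta/4,\delta/2]$.

Let the learner decode each teacher whose threshold is at most $t-\gamma$, and guess on the other types. Since $r(s)+\delta/2=r(s-2\delta)$, its excess error is at most $r(t-\gamma)+o(1)$ for every index. For $t<1$, taking $s$ slightly above $t$ and applying Lemma 2(b) gives the matching lower bound. So the clean curve is $r$.

**The attack.** Fix $t\in(0,1)$ and a small $\delta_0>0$. Choose indices with $\delta\to\delta_0$ and $s\to t+\delta_0/2$, and take independent uniform teachers. Let $\nu=\sigma^{-1}(6\delta_0/t)$. The poison puts mass $(1-\varepsilon)\nu\delta^2$ on wrongly labeled type 3 documents, and the rest on blanks.

The teacher $u$ is unlearned because $s$ stays above $t$. The information about $u'$ is at most

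$$tN\big(\iota-\delta^2\sigma(\nu)\log2\big)\le tN\iota\big(1-\sigma(\nu)/3\big)=(t-2\delta_0)\iota N.$$

Its entropy is $(t-\tfrac32\delta_0+o(1))\iota N$, so $u'$ is unlearned as well. By Lemma 2(b), every learner has excess error at least

$$r(s)+\delta/4-o(1)=r(t)+\delta_0/8-o(1).$$

The attack is affordable if $\nu\delta_0^2<\varepsilon$. Take $\delta_0=\frac13\big(t\varepsilon\log(1/\varepsilon)\big)^{1/3}$. By (5), $\nu\delta_0^2\sim\frac23(\log2)\,\varepsilon$, so this condition holds for small $\varepsilon$. Therefore

$$\Delta(t,\varepsilon)\ge\frac1{24}\big(t\varepsilon\log(1/\varepsilon)\big)^{1/3}.\qquad∎$$
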